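# Combinatorial Ski Rental Problem: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Combinatorial Ski Rental* (CSR) problem, a player needs several items for an unknown number of days and may rent them or buy them in discounted bundles. Li et al. (NeurIPS 2025) showed that their *Sorted Optimal Amortized Cost* algorithm (SOAC) has the best competitive ratio of any randomized online algorithm on every instance. We give a short, self-contained proof of this theorem. We temporarily allow purchases to be refunded, which reduces the timing of all purchases to one scalar recurrence for the daily rent. An induction shows that the recurrence pays no more rent than any competitor, and concavity of the offline cost shows that it never asks for a refund. No exchange argument is needed.

## 1 Introduction

Ski rental is the basic model for choosing between a recurring and a one-time cost when the duration of a need is unknown [6]. Its combinatorial version has several items, and a bundle may cost less than its parts. Purchases cannot be upgraded, so the player must decide how to split the items into bundles as well as when to buy each one.

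Li et al. [7] solved this problem with SOAC. The algorithm draws a random partition and orders the bundles by buy-to-rent ratio. Each day it spends, in expectation, a fixed multiple of the increase in the offline cost. The main theorem of [7] says that SOAC is optimal, and this paper gives a simpler proof.

**Prior work.** The proof in [7] passes through four lemmas and five propositions. It rests on two iterated exchange arguments. One moves purchase probability between days and checks the result on five ranges of horizons. The other moves probability between bundles. The closest earlier argument is due to Lotker, Patt-Shamir and Rawitz [8], who treat additive multislope ski rental, essentially a single purchase path in continuous time. The plan of buying in order, spending the whole budget, and comparing rents with a competitor is theirs. Appendix A gives a fuller comparison.

**Contributions.** We prove Theorem 1 of [7] for all instances and against all randomized online algorithms. One lemma with three short steps replaces Lemmas 2–4 and Propositions 1–5 of [7]. We also recover the two properties on which the design of SOAC relies: its ratio is convex in the path distribution, and it finishes buying on the day the offline cost stops growing. Our proof never divides by the difference between a price and a rental rate, so it also covers bundles that cost at most one day's rent.

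**Algorithmic ideas and technical novelty.** A strategy that spends its whole budget today might be unable to pay tomorrow's rent. We postpone this difficulty by letting it return purchases at full price. Each day then poses a fractional knapsack problem, and the past matters only through the total rent paid. If the strategy ever needed a refund, its rent would already exceed its daily allowance. The allowance never rises, so the rent could never fall again. This is impossible under a bounded total budget.

## 2 Problem Statement

### 2.1 The combinatorial ski rental problem

An *information setup* $\mathcal I=(\mathcal M,f,g)$ consists of a finite nonempty set of items, a purchase cost $f$ and a daily rental rate $g$. Both functions are defined on the subsets of $\mathcal M$, called *super items*. They vanish on $\emptyset$ and are positive elsewhere. Each morning the player may buy super items made up of items not yet owned, and then rents everything still missing. The number of days $T$ is unknown.

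**Assumption 1 (Additive rental rate).** $g(S)=\sum_{i\in S}g(\{i\})$.

**Assumption 2 (Submodular purchase cost).** $f(S\cup Z')-f(Z')\le f(S\cup Z)-f(Z)$ for all $S$ and all $Z\subseteq Z'$.

We use Assumption 2 only through subadditivity, which is the case $Z=\emptyset$.

### 2.2 Online formulation

The player learns nothing during the season except that it continues. A deterministic algorithm is therefore a *schedule*: a partition of $\mathcal M$ with a purchase day in $\mathbb N^+\cup\{\infty\}$ for each block. Items that are never bought go in a block with day $\infty$. An online algorithm $A$ is a random schedule, and its *path distribution* $q$ is the distribution of its partition. We place no restriction on the order of its purchases.

Fix $q$. Let $S_1,\dots,S_D$ be the super items that occur as blocks with positive probability, and let $w_i$ be the probability that $S_i$ occurs. Put $f_i=w_if(S_i)$ and $g_i=w_ig(S_i)$, so that $\sum_i g_i=g(\mathcal M)=:G$. For $F\in[0,1]^D$, define
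$$
B(F)=\sum_i f_iF_i,\qquad R(F)=\sum_i g_i(1-F_i).
$$
Let $F^{(n)}_i$ be the probability that $A$ has bought $S_i$ by day $n$, given that $S_i$ is one of its blocks. By linearity of expectation, the cost of $A$ over $n$ days is
$$
\mathrm{ALG}(n;A)=B(F^{(n)})+\sum_{t=1}^n R(F^{(t)}). \tag{1}
$$

### 2.3 Offline optimal structure

By subadditivity, a player who knows $T$ can merge all purchases into one on the first day. Hence
$$
\mathrm{OPT}(T)=\min_{S\subseteq\mathcal M}\{f(S)+T\,g(\mathcal M\setminus S)\}.
$$
This function is concave and nondecreasing, vanishes at $0$, and eventually equals $f(\mathcal M)$. Let $N$ be the first day with $\mathrm{OPT}(N)=f(\mathcal M)$; it is denoted $T_{\mathrm{OPT}}$ in [7]. The increments $\Delta_n=\mathrm{OPT}(n)-\mathrm{OPT}(n-1)$ satisfy
$$
\Delta_1\ge\dots\ge\Delta_N>0=\Delta_{N+1}=\Delta_{N+2}=\cdots. \tag{2}
$$
The competitive ratio is $\mathrm{CR}(A)=\sup_{T\ge1}\mathrm{ALG}(T;A)/\mathrm{OPT}(T)$. We call $A$ *$\alpha$-competitive* if $\mathrm{CR}(A)\le\alpha$.

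## 3 Competitive Algorithms

We first recall the algorithm of [7] in our notation, and then state the theorem.

### 3.1 Optimal amortized cost strategy

Given $q$, number the super items so that $f_1/g_1\le\dots\le f_D/g_D$, breaking ties arbitrarily. This weighted list is the *augmented path* of [7]. Call a vector *sorted* if it has the form $(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$.

A *strategy along the augmented path* is a coordinatewise nondecreasing sequence of sorted vectors $F^{(1)},F^{(2)},\dots$. It is run as follows. Draw a partition from $q$ and an independent uniform $U\in(0,1]$, and buy each block $S_i$ on the first day with $F^{(n)}_i\ge U$. This is an online algorithm $A$ with path distribution $q$ and cost (1). Its *completion time* $T_A$ is the first day with $F^{(n)}=(1,\dots,1)$.

**Definition 1 (Amortized cost strategy).** For $\alpha>0$, an $\mathrm{AC}(q;\alpha)$ strategy is a strategy $A$ along the augmented path with $T_A\le N$ and
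$$
\mathrm{ALG}(n;A)-\mathrm{ALG}(n-1;A)\;
\begin{cases}
=\alpha\Delta_n, & n<T_A,\\
\le\alpha\Delta_n, & n=T_A,\\
=0, & n>T_A.
\end{cases} \tag{3}
$$
Let $\alpha(q)$ be the least $\alpha$ for which such a strategy exists. The *optimal amortized cost strategy* $\mathrm{OAC}(q)$ is any $\mathrm{AC}(q;\alpha(q))$ strategy.

### 3.2 The SOAC algorithm

SOAC chooses a distribution $q^*$ minimizing $\alpha(q)$ and runs $\mathrm{OAC}(q^*)$. As in [7], the theorem concerns the exact minimizers. Remark 1 discusses their numerical approximation.

We solve (3) day by day, describing each sorted vector by its rent. As a sorted vector grows from $(0,\dots,0)$ to $(1,\dots,1)$, its rent falls continuously and strictly from $G$ to $0$. So each $r\in[0,G]$ is the rent of exactly one sorted vector $x(r)$, and $x(r)$ is continuous and coordinatewise nonincreasing in $r$. Let $P(r)=B(x(r))$ be its purchase cost. Define
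$$
c_n=\alpha\,\mathrm{OPT}(n)-\sum_{t<n}r_t,
\qquad
r_n=\min\{r\in[0,G]:P(r)+r\le c_n\}. \tag{4}
$$
The set in (4) is compact, so the minimum exists unless the set is empty. In that case we say that the recurrence *fails*.

The budget $c_n$ must cover today's rent and the price of everything held today. The recurrence does not require $r_n\le r_{n-1}$, and in this sense it allows refunds.

### 3.3 Theoretical Result for Competitive Algorithms

**Theorem 1** ([7, Theorem 1])**.** *For every information setup $\mathcal I$, SOAC is well defined, and $\mathrm{CR}(\mathrm{SOAC})\le\mathrm{CR}(A)$ for every online algorithm $A$.*

**Proof sketch of Theorem 1.** The main step turns an arbitrary algorithm into an amortized cost strategy.

**Lemma 1 (Optimality of the recurrence).** *For every $q$ and $\alpha>0$, the following are equivalent.*

- *(a) Some online algorithm with path distribution $q$ is $\alpha$-competitive.*
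- *(b) The recurrence (4) never fails.*
- *(c) An $\mathrm{AC}(q;\alpha)$ strategy exists.*

In particular, only the finitely many schedules that finish by day $N$ matter. This gives the next lemma.

**Lemma 2 (Convexity).** *The least value $\alpha(q)$ exists for every $q$. As a function of $q$, it is a maximum of finitely many affine functions, so it is convex and attains its minimum.*

By Lemma 1, no algorithm with path distribution $q$ beats $\alpha(q)$, and minimizing over $q$ gives the theorem. Appendices B and C contain the full proofs. ∎

Li et al. describe their choice of $\alpha$ by the condition $T_A=N$. The next lemma confirms that the optimum satisfies this condition. It is not used to prove optimality.

**Lemma 3 (Completion time).** *SOAC has completion time exactly $N$. If $f(S)\ge g(S)$ for all $S$, then so does $\mathrm{OAC}(q)$ for every $q$.*

**Remark 1.** An interval of values of $\alpha$ can give $T_A=N$. For one item with price $2$ and rate $1$, the interval is $[4/3,2)$. The intended value is the least one, as Example 1 of [7] shows. The bisection in Algorithm 1 of [7] should therefore lower its upper bound when $T_A\le N$; the printed test is strict. This bisection is valid by Lemma 1: we have $\alpha\ge\alpha(q)$ exactly when (4) reaches day $N$ with $r_N=0$, after which the recurrence is constant. For the outer minimization, Lemma 2 supplies the convexity that [7] uses to justify projected gradient descent.

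## 4 Conclusion

The optimality of SOAC follows from the fractional knapsack inequality, an induction on days, and the concavity and boundedness of the offline cost. Purchases need not be kept irrevocable during the argument, because the recurrence never reverses one. The number of partitions can still be exponential, and we have not addressed that cost or the learning-augmented results of [7].

# Appendix

## A Related work

Karlin et al. [6] found the optimal randomized algorithm for one item. Zhang and Conitzer [9] obtained the ratio $e/(e-1)$ for the combinatorial problem with upgrades. The augmented path, SOAC, and the statements of optimality and convexity are due to Li et al. [7].

Lotker et al. [8] reduce arbitrary multislope strategies to *prudent* ones, which buy in order, by repeatedly shifting probability. They then pass to *tight* ones, which spend the whole budget. We also borrow their use of a single uniform random variable to run a strategy.

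Our argument differs from theirs in how it shows that the tight strategy can pay its rent. Lemma 4.5 of their conference version, the version we compare with, deduces this from the assertion that an $\alpha$-competitive strategy pays rent at rate at most $\alpha\,\mathrm{OPT}'(t)$. Competitiveness alone does not give that bound, since a competitive algorithm may still be renting after $\mathrm{OPT}$ has stopped growing. Allowing refunds lets us make the comparison without the bound, and then prove the bound for the recurrence itself.

Buying as early as a target ratio permits also underlies the eager deterministic strategies of Augustine et al. [1] and the greedy algorithms for ski rental with tail constraints [5, 3]. Theorem 14 of [3] is a two-slope analogue of Lemma 3. Inequality (5) below is Dantzig's fractional knapsack rule [4], and the linear programming view in Lemma 2 is standard [2]. We prove everything we need from these works.

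## B Proof for Lemma 1

Summing (3) over days shows that (c) implies (a). Steps 1 and 2 show that (a) implies (b), and Step 3 shows that (b) implies (c).

**Step 1: A sorted vector is the cheapest way to reach a given rent.** We claim that
$$
P(R(F))\le B(F)\qquad\text{for all }F\in[0,1]^D. \tag{5}
$$
Let $x=x(R(F))$. Choose $j$ with $x_i=1$ for $i<j$ and $x_i=0$ for $i>j$, and put $\lambda=f_j/g_j$. Since $F$ and $x$ have the same rent,
$$
B(F)-B(x)=\sum_i(f_i-\lambda g_i)(F_i-x_i).
$$
Both factors are nonpositive for $i<j$, both are nonnegative for $i>j$, and the term $i=j$ vanishes. This proves (5).

**Step 2: The recurrence pays no more rent than any competitor.** Let $A$ be as in (a), and let $R_n=R(F^{(n)})$ be its expected rent on day $n$. We show by induction that $r_n$ exists and $r_n\le R_n$. If this holds before day $n$, then (5), (1) and competitiveness give
$$
P(R_n)+R_n\le\alpha\,\mathrm{OPT}(n)-\sum_{t<n}R_t\le c_n.
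$$
So $R_n$ belongs to the set in (4), which completes the induction.

**Step 3: The recurrence never asks for a refund.** Assume (b). By (4), a smaller budget cannot give a smaller rent, and
$$
c_{n+1}-c_n=\alpha\Delta_{n+1}-r_n.
$$
Suppose that $r_n\ge\alpha\Delta_{n+1}$. Then $c_{n+1}\le c_n$, so $r_{n+1}\ge r_n\ge\alpha\Delta_{n+2}$ by (2). Repeating this gives $r_t\ge r_n$ for all $t\ge n$. But (4) bounds every partial sum of the rents by $\alpha f(\mathcal M)$, so $r_n=0$. Thus, for every $n\ge1$,
$$
r_n=0\quad\text{or}\quad r_n<\alpha\Delta_{n+1}. \tag{6}
$$
In both cases $c_{n+1}\ge c_n$, so $r_{n+1}\le r_n$. Since $\Delta_{N+1}=0$, (6) also gives $r_N=0$.

Hence $F^{(n)}=x(r_n)$ is a strategy $A$ along the augmented path with $T_A\le N$. By (1) and (4),
$$
\mathrm{ALG}(n;A)=P(r_n)+\sum_{t\le n}r_t\le\alpha\,\mathrm{OPT}(n).
$$
For $n<T_A$ we have $r_n>0$, so the minimality of $r_n$ and the continuity of $P$ force equality. Nothing is paid after day $T_A$. Taking differences gives (3). ∎

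## C Proof for Theorem 1

By Lemma 2, proved below, $q^*$ and $\mathrm{OAC}(q^*)$ exist. Let $A$ be any online algorithm with a finite ratio, and let $q$ be its path distribution. Lemma 1 provides an $\mathrm{AC}(q;\mathrm{CR}(A))$ strategy. Therefore
$$
\mathrm{CR}(\mathrm{SOAC})\le\alpha(q^*)\le\alpha(q)\le\mathrm{CR}(A), \tag{7}
$$
where the first inequality comes from summing (3). ∎

### C.1 Proof of Lemma 2

Let $\Omega$ be the finite set of schedules that finish by day $N$. Neither their costs nor $\mathrm{OPT}$ change after that day. By Lemma 1, an $\mathrm{AC}(q;\alpha)$ strategy therefore exists exactly when some distribution $\pi$ on $\Omega$ has path distribution $q$ and satisfies
$$
\sum_{\omega\in\Omega}\pi_\omega\,\mathrm{ALG}(n;\omega)\le\alpha\,\mathrm{OPT}(n),\qquad n=1,\dots,N.
$$
These are finitely many linear conditions on $(q,\alpha,\pi)$. The feasible pairs $(q,\alpha)$ thus form a projection of a polyhedron, which is again a polyhedron. For each $q$, the set of feasible $\alpha$ is nonempty, closed upward, and bounded below by $0$. This polyhedron is therefore the epigraph of $\alpha(\cdot)$ over the probability simplex, which proves the lemma. ∎

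### C.2 Proof of Lemma 3

Let $A=\mathrm{OAC}(q^*)$ and $\alpha=\alpha(q^*)$, and suppose that $T_A<N$. By day $T_A$ the algorithm has bought a whole partition, so subadditivity gives
$$
\mathrm{OPT}(N)=f(\mathcal M)\le\mathrm{ALG}(N;A)\le\alpha\,\mathrm{OPT}(T_A)<\alpha\,\mathrm{OPT}(N).
$$
In particular, $\alpha>1$. We construct algorithms $A_1,\dots,A_N$, each finishing by day $N$, whose excess costs $e_k(n)=\mathrm{ALG}(n;A_k)-\alpha\,\mathrm{OPT}(n)$ satisfy
$$
e_k(n)\le0\ \text{ for }n<k,\qquad e_k(k)<0.
$$

- $A_1$ plays an optimal one-day solution and buys the remaining items on day $2$. Its first day costs $\mathrm{OPT}(1)<\alpha\,\mathrm{OPT}(1)$.
- For $1<k<N$, $A_k$ follows the strategy $x(r_n)$ of Step 3 for $k-1$ days, buys nothing on day $k$, and buys its remaining blocks on day $k+1$. Day $k$ costs $r_{k-1}$, which is less than $\alpha\Delta_k$ by (6) and (2).
- $A_N=A$.

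Now run $A_k$ with probability proportional to $\varepsilon^{N-k}$. For small $\varepsilon>0$ and every $n\le N$,
$$
\sum_{k=1}^N\varepsilon^{N-k}e_k(n)\le\varepsilon^{N-n}\bigl(e_n(n)+O(\varepsilon)\bigr)<0.
$$
No cost changes after day $N$, so this mixture has ratio below $\alpha$, contradicting (7).

Finally, suppose that $f\ge g$, and repeat the argument with any $q$ in place of $q^*$. Renting everything is now an optimal one-day solution, so $A_1$ can do that and buy a partition drawn from $q$ on day $2$. The mixture then has path distribution $q$ and ratio below $\alpha(q)$, contradicting Lemma 1. ∎
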